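# Equitable Location on Networks: How Busy Must the Busiest Facility Be?

Claude

*Autonomous unpublished manuscript*

When customers use the closest of $M$ identical facilities, the busiest one determines the capacity of all. We ask how far its load can be forced above the average. On every connected network with atomless demand, some placement keeps it within 7 times the average, provided that facilities may stand anywhere on the edges, tied customers split equally, and coverage and separation are unconstrained. These constraints add explicit correction terms, as long as the required separation is at most half the shortest edge. If facilities are confined to nodes, nodal demands are small, and coverage is unconstrained, the worst ratio for large $M$ lies between $\Delta/4$ and $\Delta/4+6$, where $\Delta\ge3$ is the maximum degree. This removes a logarithmic factor from the known bound. It also gives an $O(\Delta)$-approximation algorithm, whose order is best possible unless P = NP. On a segment with atomless demand and no side constraints, the worst load is exactly a fraction $1/\lceil 2M/3\rceil$ of the demand.

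*Key words:* facility location; equitable loads; closest assignment; networks; stable committees

## 1. Introduction

A planner who opens clinics or service offices decides where they stand, but not who visits them. Customers go to the nearest one, and some facilities end up busier than others. If all are built to one design, that design must suit the busiest, and the imbalance is paid for at every site.

Baron et al. (2008) made this precise. They reduced a location model with queues to the *equitable location problem* (ELP) of minimizing the largest load. The ideal outcome is an *equitable facility configuration* (EFC), in which each of $M$ facilities receives $\Lambda/M$ of the total demand $\Lambda$. They showed that an EFC need not exist even on a segment, and they measured the shortfall numerically by the *EFC gap*, the relative excess of the largest load over $\Lambda/M$.

We ask how large this gap can be. Their model includes networks, where the answer is far from clear. One facility near a junction can attract whole regions, and moving it to shed one region may attract another.

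Work on the ELP has been mostly computational; see Baron et al. (2007) for the plane and Berman et al. (2009) for networks. Balancing the Voronoi cells of a graph is NP-hard (Hakimi et al. 1992), and Ducoffe (2022) studies the best way to add one facility. The strongest general guarantee we know is due to Honiden et al. (2009): in a graph with $n$ nodes and maximum degree $\Delta$, some $O(k\log n)$ nodes have cells of size at most $\Delta n/k$. Conroy et al. (2026) review this bound and show that, with centers chosen among Euclidean data points, the number of centers needed can grow exponentially with the dimension. In these results the loss grows with the size or complexity of the space.

We show that on a network it need not. If facilities may stand on edges and ties are split equally, the largest load can be held to $7\Lambda/M$, apart from explicit terms for atoms of demand, coverage and separation (Theorem 1). If facilities must stand at nodes, the degree matters but the size does not, and we determine the worst ratio for large $M$ up to an additive constant (Theorem 2 and Proposition 2). For the unconstrained segment we find the worst case exactly (Theorem 3).

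The main tool comes from voting theory. Treat sites as candidates and customers as voters. Jiang et al. (2020) proved that every election has a committee of $k$ candidates such that only an $O(1/k)$ fraction of voters prefer any given outsider to the whole committee. The constant was improved by Charikar et al. (2025) and, using ideas of Song et al. (2025), to about 4.91 (see Charikar et al. 2026). This limits what an *unopened* site could attract. It says nothing about the opened ones, and a single member may serve everybody. Our contribution is to control the members too. We choose the candidate sites so that any member can be relieved by opening at most two more, whatever the degrees.

The model is given in §2, and the bound for general networks in §3. Section 4 treats the discrete and linear problems, §5 returns to the queueing model, and §6 concludes. Proofs are collected in the appendix.

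## 2. Model

A *network* $P$ is a finite connected simple graph whose edges are segments of positive length, with shortest-path distance $d$. Demand is a Borel measure $\nu$ on $P$ of total mass $\Lambda\in(0,\infty)$. Each customer uses a closest open facility, and the *load* of a facility is the demand it receives.

Ties matter on a network, because all customers beyond a node are tied when that node is equidistant from two facilities. Suppose facilities are chosen from a finite set $C$ of *sites*. Under a *ranking rule*, each customer orders $C$ in advance, nearer sites first, and uses the first open one. Equidistant sites may be ordered by lottery. Two examples are a *priority rule*, in which everyone breaks ties by the same order, and *equal splitting*, in which ties are broken by a uniformly random order.

Problem ELP($M$) asks for at most $M$ facilities, pairwise at least $\varepsilon$ apart and with every point within distance $r$ of one of them, that minimize the largest load. We write $\lambda^*(M)$ for the infimum of that load, so the optimal EFC gap is $M\lambda^*(M)/\Lambda-1$. The case $r=\infty$ has no coverage constraint, and $\varepsilon=0$ requires only distinct locations.

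Baron et al. (2008) open exactly $M$ facilities. Allowing fewer only strengthens our lower bounds, and Theorems 1 and 2 permit any number of further sites to be opened.

## 3. The ELP on a General Network

### 3.1. Stable Sets of Sites

Fix $C$ and a ranking rule. A site $x\notin A$ *captures* from $A\subseteq C$ the demand that ranks $x$ above every member of $A$.

**Definition 1.** The set $A$ is *$\theta$-stable* if no site outside $A$ captures more than $\theta$ from it.

Opening a site never increases the load of another site. This gives a fact that we use repeatedly.

**Observation.** If $A$ is $\theta$-stable and $A\subseteq S\subseteq C$, then every facility in $S\setminus A$ has load at most $\theta$ when $S$ is open.

**Lemma 1.** *For every $\theta>0$ there is a $\theta$-stable set of at most $4.97\Lambda/\theta$ sites. If the rankings and their rational demands are listed explicitly and $\theta$ is rational, a $\theta$-stable set of at most $6.25\Lambda/\theta$ sites can be found in deterministic polynomial time.*

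The existence statement is the committee theorem of §1, with a slightly weaker constant. We include a proof because we also need the algorithm. It follows the recursion of Jiang et al. (2020), with an equilibrium lottery as in Song et al. (2025). For the algorithm we use a convex weighting of ranks, in the spirit of Charikar et al. (2025).

### 3.2. A Bound Independent of the Network

Assume $\varepsilon>0$ and that every edge has length at least $2\varepsilon$. On each edge put a site at distance $\varepsilon/2$ from each end, and equally spaced sites between these two, with spacing in $[\varepsilon,2\varepsilon)$. No site is placed at a node. Call the resulting set $C_\varepsilon$.

Its sites are at least $\varepsilon$ apart, and every point of $P$ is within $\varepsilon$ of one of them. Let
$$w=\max_{a\in C_\varepsilon}\nu\{u: d(u,a)<2\varepsilon\}.$$

**Lemma 2.** *Let $A\subseteq C_\varepsilon$ be $\theta$-stable under equal splitting, and let $a\in A$. There is a set $D(a)$ of at most two sites such that $a$ has load at most $\theta+w$ whenever the open sites include $A\cup D(a)$.*

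The idea is that a site beside a junction has a counterpart on each other edge of that junction. Any one counterpart is at least as close to every customer who arrives through the junction. Once opened, it takes as large a share of those customers as $a$ does, and stability bounds its load.

**Algorithm 1** (input: $k\ge 7$).

*Step 1.* Set $\theta=6.97\Lambda/k$ and take a $\theta$-stable set $A\subseteq C_\varepsilon$ from Lemma 1.

*Step 2.* Find the members of $A$ whose load exceeds $\theta$ when only $A$ is open.

*Step 3.* Return the union $S$ of $A$ and the sets $D(a)$ for these members.

**Theorem 1.** *Suppose every edge has length at least $2\varepsilon>0$ and ties are split equally. For every $k\ge1$ there is a nonempty set $S\subseteq C_\varepsilon$ of at most $k$ sites such that, whenever a set $S'$ with $S\subseteq S'\subseteq C_\varepsilon$ is open, every facility has load at most*
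$$6.97\,\Lambda/k+w.$$

The same $k$ sites work for every $S'$. The planner can therefore add whatever sites are wanted for other reasons, such as coverage or short average trips, without losing the guarantee.

**Corollary 1.** *Let ties be split equally.*

(a) *Suppose every edge has length at least $2\varepsilon>0$, and $M^0$ points suffice to cover $P$ within radius $r-\varepsilon$. For $M>M^0$, ELP($M$) is feasible and*
$$\lambda^*(M)\le \frac{7\Lambda}{M-M^0}+w.$$

(b) *If $\nu$ has no atoms and $r=\infty$, then for every $M$ and all sufficiently small $\varepsilon>0$ there is a feasible placement with all loads at most $7\Lambda/M$.*

A slightly weaker guarantee can be attained efficiently.

**Proposition 1.** *In Theorem 1, suppose $\nu$ consists of finitely many atoms and a piecewise constant density, and all data are rational. A set $S$ satisfying the theorem with $8.5$ in place of $6.97$ can be found in expected time polynomial in the input size, $|C_\varepsilon|$, and $k$.*

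## 4. Discrete and Linear ELP

### 4.1. Discrete ELP

Now let the sites be the nodes, and let $\Delta$ be the maximum degree. Let $w_V$ be the largest demand carried by a node together with the interiors of its incident edges. When all demand is at nodes, as in the discrete ELP of Baron et al. (2008), $w_V$ is the largest nodal demand.

**Theorem 2.** *Fix any ranking rule. For every $k\ge1$ there is a nonempty set $S$ of at most $k$ nodes such that, whenever a set of nodes containing $S$ is open, every facility has load at most*
$$\left(\frac{\Delta}{4}+6\right)\frac{\Lambda}{k}+w_V.$$
*For rational data, nodal demand and a priority rule, a set satisfying this with $7$ in place of $6$ can be found in deterministic polynomial time.*

Coverage is handled as before: take $k=M-M^0$ and add any covering set of $M^0$ nodes.

With unit demands on $n$ nodes, $k$ facilities give cells of size at most $(\Delta/4+6)n/k+1$. This removes the factor $\log n$ from the bound of Honiden et al. (2009). The idea of covering a cell by what the neighbors of its center would capture comes from that line of work, which uses the landmark sets of Thorup and Zwick (2001). Opening only the most useful neighbors produces the coefficient $1/4$, which is optimal.

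**Proposition 2.** *For every $\Delta\ge3$ and $M\ge1$ there are trees of maximum degree $\Delta$, with nodal demand and $w_V/\Lambda$ arbitrarily small, on which any $M$ or fewer facilities leave some load at least*
$$\frac{\Delta+1}{4}\cdot\frac{\Lambda}{M+\lceil\Delta/2\rceil}.$$
*This holds for facilities at nodes under every tie rule, and for facilities anywhere on the edges under a priority rule.*

Thus Theorem 1 needs both of its freedoms. If locations on edges are forbidden, or if ties are settled by priority, the worst ratio grows linearly with the degree.

Suppose $r=\infty$, demand is nodal, and each node is assigned to a single facility. Then $\lambda^*(M)\ge\max\{w_V,\Lambda/M\}$, so Theorem 2 gives a $(\Delta/4+8)$-approximation algorithm. Its dependence on $\Delta$ has the right order.

**Proposition 3.** *There is a constant $c>0$ such that, for each $\Delta\ge4$, it is NP-hard to approximate the discrete ELP within a factor $c\Delta$ on networks of maximum degree at most $\Delta$. With unrestricted degrees, it is NP-hard to approximate within $cM$. Both statements hold with $r=\infty$, nodal demands in $\{0,1\}$, and no ties.*

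### 4.2. Linear ELP

On a segment the worst case can be found exactly.

**Theorem 3.** *Let $P=[0,1]$, $\varepsilon=0$ and $r=\infty$. For every $M\ge1$, the maximum of $\lambda^*(M)$ over atomless demands of total mass $\Lambda$ is*
$$\frac{\Lambda}{\lceil 2M/3\rceil}.$$

Closest assignment by itself therefore never causes an EFC gap above 50% on a segment, and it can cause exactly 50% when $M$ is a multiple of three. The larger gaps in Table 2 of Baron et al. (2008) must come from the side constraints or from locally optimal solutions.

Branching makes matters strictly worse for large $M$.

**Proposition 4.** *For every $M$ there is a tree of maximum degree at most three, with atomless demand, on which any $M$ or fewer facilities leave some load at least $\frac53\Lambda/(M+5)$. This holds wherever the facilities stand and however ties are divided.*

## 5. Consequences for the Queueing Model

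In the single-server model of Baron et al. (2008), demand is Poisson and $M$ facilities of capacity $\mu$ cost $C_M+c_M\mu$. Both coefficients are nondecreasing in $M$. The least capacity that meets their waiting-time requirement at arrival rate $\lambda$ is an increasing function $\mu(\lambda)$.

Even a planner who could assign demand points to facilities at will would pay at least
$$Z^E(M)=C_M+c_M\,\mu(\Lambda/M)$$
for $M$ facilities. Letting customers choose costs only a bounded multiple of this when $M\ge 2M^0$ and $w\le\Lambda/M$.

**Corollary 2.** *Under the assumptions of Corollary 1(a), with ties broken independently at each visit, the single-server problem has a feasible solution with at most $M$ facilities and cost at most*
$$\left(\frac{7M}{M-M^0}+\frac{Mw}{\Lambda}\right)Z^E(M).$$

## 6. Summary

We have bounded the imbalance that closest assignment can force on a planner. For finely divided demand and no side constraints, the worst ratio of the largest load to the average is $3/2$ on a segment. On general networks with equal splitting it lies between $5/3$ and $7$. When facilities are confined to nodes it is $\Delta/4+O(1)$ for large $M$.

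Two questions remain. We have not determined the best constant for general networks. We also have not bounded the loads from below, and it would be useful to know whether every network with atomless demand admits $M$ facilities whose loads are all within a constant factor of $\Lambda/M$.

## Appendix. Proofs

**Proof of Lemma 1.** Group customers into finitely many types $t$, each with demand $\nu_t$ and a strict order $\succ_t$ on $C$.

Let $g\ge0$ be continuous and nonincreasing on $[0,\infty)$. Put
$$h=\min\{1,g\},\qquad I=\int_0^\infty g(\rho)\,d\rho,\qquad p=\int_0^\infty(1-h(\rho))e^{-\rho}\,d\rho .$$
Choose $s\in(0,1)$ with $p<s^2$, and set $\kappa=I/(1-s)^2$. We use two choices.

(i) Let $g$ equal 1 on $[0,2.5]$, fall linearly to 0 at $2.55$, and vanish afterwards. Then $I=2.525$ and $p\le e^{-2.5}<0.287^2$. With $s=0.287$ we get $\kappa<4.97$.

(ii) Let $g(\rho)=\max\{0,3-\rho\}/2$. Then $I=9/4$ and $p=(e^{-1}-e^{-3})/2<0.1591$. With $s=0.4$ we get $\kappa=6.25$.

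We prove by induction on $\lfloor\kappa\Lambda/\theta\rfloor$ that some $\theta$-stable set has at most $\kappa\Lambda/\theta$ sites. If $\Lambda\le\theta$, the empty set works. Assume $\Lambda>\theta$ and put $Y=(1-s)\kappa\Lambda/\theta$.

*A fractional solution.* For $y\in\mathbb R_+^C$ with $\sum_x y_x=Y$, define
$$y_t(x)=\sum_{z\succeq_t x}y_z,\qquad V_x(y)=\sum_t\nu_t\,g(y_t(x)).$$
For each $t$, the sum $\sum_x y_x\,g(y_t(x))$ is a lower Riemann sum of $g$ on $[0,Y]$, so it is at most $I$. Hence the $y$-weighted average of the $V_x(y)$ is at most $I\Lambda/Y=(1-s)\theta$.

Map $y$ to the set of nonnegative vectors of total $Y$ supported on the maximizers of $x\mapsto V_x(y)$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. There the weighted average equals the maximum, and so
$$V_x(y)\le(1-s)\theta\qquad\text{for all }x\in C.\tag{1}$$

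*Rounding.* Form $A_1$ by including each $x$ independently with probability $\min\{1,y_x\}$. Let $\rho_t$ be the total $y$-weight of the sites that $t$ ranks above all of $A_1$. Put
$$\nu'_t=\nu_t(1-h(\rho_t)),\qquad \Lambda'=\sum_t\nu'_t.$$
If $t$ ranks $x$ above all of $A_1$, then $y_t(x)\le\rho_t$, and hence $h(\rho_t)\le g(y_t(x))$. By (1), for every outcome and every $x\notin A_1$,
$$\text{$x$ captures at most $(1-s)\theta$ of the demand $\nu-\nu'$ from $A_1$.}\tag{2}$$

If $\rho_t>\rho$, then $A_1$ misses the shortest initial segment of $t$'s order with weight above $\rho$. This has probability at most $e^{-\rho}$. Since $1-h$ is nondecreasing, $E\Lambda'\le p\Lambda$. Also $E|A_1|\le Y$. Some outcome therefore satisfies
$$|A_1|+\frac{\kappa\Lambda'}{s\theta}\le\Big(1-s+\frac ps\Big)\frac{\kappa\Lambda}{\theta}<\frac{\kappa\Lambda}{\theta}.\tag{3}$$

*Recursion.* For this outcome $A_1$ is nonempty. Otherwise (2) would give $\Lambda-\Lambda'\le(1-s)\theta<(1-s)\Lambda$, so $\Lambda'>s\Lambda$, contradicting (3).

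Thus $\kappa\Lambda'/(s\theta)<\kappa\Lambda/\theta-1$. By induction, there is an $s\theta$-stable set $A_2$ for the demand $\nu'$, of size at most $\kappa\Lambda'/(s\theta)$. By (2), $A_1\cup A_2$ is $\theta$-stable for $\nu$, and by (3) it has the required size.

*Running time.* With choice (ii), system (1) is a linear feasibility problem. Introduce variables $u_{tx}\ge0$ with $u_{tx}\ge(3-y_t(x))/2$, and require $\sum_t\nu_tu_{tx}\le(1-s)\theta$.

An outcome satisfying (3) is found by the method of conditional expectations. Each conditional expectation of $h(\rho_t)$ is a sum of at most $|C|+1$ explicit terms.

If there are $T$ types, round each $\nu'_t$ up to a multiple of $\Lambda/(2000T)$ before recursing. This adds at most $0.0005\Lambda$ to $\Lambda'$, which is harmless because $p+0.0005<s^2$. A set that is stable for the larger demands is stable for the smaller ones. The encoding lengths of the demands and of $\theta$ now grow by only $O(\log(2T))$ per round.

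There are at most $\kappa\Lambda/\theta$ rounds. If this number is at least $|C|$, we simply return $C$. ∎

**Proof of Lemma 2.** Call a customer *remote* if her distance from $a$ is at least $2\varepsilon$. The other customers have total demand at most $w$. It suffices to bound the remote load of $a$ by $\theta$.

Suppose $a$ has a neighboring site on each side along its edge. Let $D(a)$ consist of these two. A shortest path from $a$ to a remote customer passes through one of them, and that site is strictly closer to her. So $a$ has no remote load.

Otherwise $a$ is at distance $\varepsilon/2$ from a node $z$ and has one neighboring site $a^+$ on its edge. Call the other sites at distance $\varepsilon/2$ from $z$ its *counterparts*. A shortest path from $a$ to a remote customer passes either through $a^+$, or through $z$ and then a counterpart.

If every counterpart belongs to $A$, or there are none, take $D(a)=\{a^+\}$. Again $a$ has no remote load.

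In the remaining case choose a counterpart $b\notin A$, and take $D(a)=\{a^+,b\}$. Let $u$ be a remote customer for whom $a$ is a closest open facility. Since $a^+$ is open, her shortest path to $a$ passes through $z$. Hence
$$d(u,b)\le d(u,z)+\varepsilon/2=d(u,a).$$
So $b$ is also a closest facility for $u$, and it receives the same share of her demand as $a$. The remote load of $a$ is therefore at most the load of $b$, which is at most $\theta$ by the Observation. ∎

**Proof of Theorem 1.** If $k\le6$, the bound exceeds $\Lambda$ and any one site works. Otherwise run Algorithm 1. Since $\theta<\Lambda$, the stable set $A$ is nonempty. At most $\Lambda/\theta$ of its members have load above $\theta$, so
$$|S|\le 4.97\Lambda/\theta+2\Lambda/\theta=k.$$
Now open any $S'\supseteq S$ in $C_\varepsilon$. Facilities outside $A$ have load at most $\theta$ by the Observation. Members of $A$ selected in Step 2 have load at most $\theta+w$ by Lemma 2. The other members had load at most $\theta$ when only $A$ was open, and their loads have not increased. ∎

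**Proof of Corollary 1.** For (a), move each of the $M^0$ covering points to a nearest site. The resulting sites cover $P$ within radius $r$. Add them to the set given by Theorem 1 with $k=M-M^0$.

For (b), note that $w\to0$ as $\varepsilon\to0$, since otherwise compactness of $P$ would produce an atom. Apply Theorem 1 with $k=M$ once $w\le0.03\Lambda/M$. ∎

**Proof of Proposition 1.** Write $n=|C_\varepsilon|$, and draw $N=\lceil8k^2(n+\ln(4n))\rceil$ independent uniform orders of the sites. Apply Hoeffding's inequality and a union bound over at most $n2^n$ pairs $(x,Q)$ with $x\in Q\subseteq C_\varepsilon$. With probability at least $1/2$, for all such pairs, the fraction of sampled orders in which $x$ is first in $Q$ is within $1/(4k)$ of $1/|Q|$.

Consider the ranking rule that breaks ties by a uniformly chosen sampled order. On the event above, its loads differ from those of equal splitting by at most $\Lambda/(4k)$, for every set of open sites.

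The distance from a site is piecewise linear along each edge, with a bounded number of pieces. Each edge thus divides into $O(n^2)$ intervals and points on which the weak order of the distances is constant. So this rule has polynomially many types, and their demands can be computed.

Apply the algorithm of Lemma 1 to this rule with $\theta=8.25\Lambda/k$. With probability at least $1/2$, the resulting set $A$ is $\theta'$-stable under equal splitting, where $\theta'=8.5\Lambda/k$. This can be checked directly, and we repeat until it holds.

Carry out Steps 2 and 3 of Algorithm 1 with $\theta'$. The output has at most $6.25\Lambda/\theta+2\Lambda/\theta'\le k$ sites, and the proof of Theorem 1 applies. If $\theta'\ge\Lambda$, any one site works. ∎

**Proof of Theorem 2.** Let $\kappa$ be the constant in Lemma 1, and put $\theta=(\Delta/4+3/4+\kappa)\Lambda/k$. If $\theta\ge\Lambda$, any one node works. Otherwise take a $\theta$-stable set $A$ of at most $\kappa\Lambda/\theta$ nodes, and open it.

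For $a\in A$, let $m_a$ be its load from customers who are neither at $a$ nor inside an edge incident to $a$. Each such customer has a shortest path to $a$ through a neighbor of $a$, and that neighbor is strictly closer to her. Assign her to the first such neighbor in a fixed list. This divides $m_a$ into $\Delta$ groups, some possibly empty.

If $m_a>\theta$, let $j$ be the least integer with $m_a(\Delta-j)/\Delta\le\theta$. Then $1\le j\le\Delta$. Open the neighbors belonging to the $j$ largest groups. Those groups leave $a$, and the remaining groups total at most $\theta$. By the minimality of $j$, we have $m_a(\Delta-j+1)/\Delta>\theta$. Therefore
$$j<\frac{j(\Delta-j+1)}{\Delta}\cdot\frac{m_a}{\theta}\le\frac{(\Delta+1)^2}{4\Delta}\cdot\frac{m_a}{\theta}\le\Big(\frac\Delta4+\frac34\Big)\frac{m_a}{\theta}.$$

Since $\sum_a m_a\le\Lambda$, at most $k$ nodes are opened in all. In any superset, members of $A$ have load at most $\theta+w_V$, and all other facilities have load at most $\theta$. Taking $\kappa=4.97$ and $\kappa=6.25$ gives the two statements. ∎

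**Proof of Proposition 2.** Let $b=\lceil\Delta/2\rceil$ and $q=\lfloor M/b\rfloor+1$. Take a path of $q$ nodes and attach a separate hub to each. Give each hub $\Delta-1$ further legs. Each leg is a path with unit demand spread evenly over arbitrarily many nodes other than the hub. Choose the edge lengths so that no node is equidistant from two others.

Because $qb>M$, some hub has facilities on at most $b-1$ of its legs, where a facility at the hub is not counted as lying on a leg. At least $\lfloor\Delta/2\rfloor$ of its legs are then empty. Their customers have exactly the same closest facilities as the hub.

For facilities at nodes there is only one such facility. Under a priority rule, all these customers choose the same one. In either case some load is at least $\lfloor\Delta/2\rfloor$.

Finally, $\Lambda=q(\Delta-1)\le(M+b)(\Delta-1)/b$ and $b\lfloor\Delta/2\rfloor\ge(\Delta^2-1)/4$. These give the stated bound. ∎

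**Proof of Proposition 3.** We use the following theorem of Petrank (1994). Consider three-dimensional matching on $3q$ elements, each lying in at most three triples. For some constant $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\gamma)q$ triples.

We may assume $3q\ge\Delta-2$. Create a node of demand 1 for each element and a node of demand 0 for each triple. Divide the elements into $H=\lceil3q/(\Delta-2)\rceil$ groups of size at most $\Delta-2$, and give each group a hub of demand 0. Use these edges:

- each triple is joined to its elements by edges of length $10H$;
- each hub is joined to its elements by edges of length $2H$;
- the hubs are joined in a path by edges of length 1.

Add $2^{-i}$ to the length of the $i$th edge. Distinct edge sets now have distinct lengths, so there are no ties. All degrees are at most $\Delta$. Set $M=q$.

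If a perfect matching exists, open its triples. Each element is at distance less than $10H+1$ from its own open triple, and at least $14H$ from the others. Every load is 3.

Now suppose every matching has at most $(1-\gamma)q$ triples, and open any nonempty set of at most $q$ nodes. Call an element *near* if it is open or belongs to an open triple. Take a maximal matching among the open triples, of size $m$. Every other open node contributes at most two further near elements. Hence at most $3m+2(q-m)\le3q-\gamma q$ elements are near.

An element that is not near reaches some facility within distance $15H$ through its hub. Any route to a facility that starts toward a triple has length at least $20H$. So this element uses the facility closest to its hub.

Some group contains at least $\gamma q/H$ such elements. Since $H\le6q/(\Delta-2)$, some load is at least $\gamma(\Delta-2)/6\ge\gamma\Delta/12$. With a single hub for all elements, the same argument gives a load of at least $\gamma M$. Any $c<\gamma/36$ therefore works. ∎

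**Proof of Theorem 3.** Put $n=\lceil2M/3\rceil$, so that
$$\lceil3n/2\rceil-1\le M\le\lfloor3n/2\rfloor .$$
The case $n=1$ is immediate, so let $n\ge2$.

*Upper bound.* Choose $0=y_0<y_1<\dots<y_n=1$ so that each interval $[y_{j-1},y_j]$ has demand $\Lambda/n$. Set $a_0=a_n=0$ and impose
$$a_{j-1}+a_j\le y_j-y_{j-1},\qquad j=1,\dots,n.\tag{4}$$
Let $a_1,\dots,a_{n-1}$ grow from zero at unit speed. Each stops as soon as one of the two constraints containing it becomes tight. (This is the growth rule of the lilypond model of Häggström and Meester 1996.) At the end, each of them is positive and appears in a tight constraint.

Open facilities at $y_j-a_j$ and $y_j+a_j$ for $1\le j<n$, identifying points that coincide. By (4), these are the facilities adjacent to $y_j$ on its two sides. Every $y_j$ is thus a boundary between service areas, and every load is at most $\Lambda/n$.

The first and last intervals contain one facility each. Any other interval contains one if its constraint is tight, and two otherwise. No two consecutive constraints are both slack. The number of facilities is therefore at most
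$$n+\lceil(n-2)/2\rceil=\lceil3n/2\rceil-1\le M.$$

*Lower bound.* Scale so that $\Lambda=n$. Spread demand 1 uniformly on $[0,\delta]$ and, if $n$ is even, demand 1 on $[1-\delta,1]$. Spread demand 2 uniformly on each of $\lfloor(n-1)/2\rfloor$ interior intervals of length $\delta$. Choose these intervals and $\delta$ so that their closed $\delta$-neighborhoods are disjoint.

Suppose every load is below 1. Then $[0,\delta]$ contains the midpoint of two consecutive facilities, and both must lie in $[0,2\delta]$. The same holds at the right end when $n$ is even.

An interval of demand 2 meets at least three service areas in positive measure, so it contains two consecutive boundaries. The facility between them lies in the interval. Its two neighbors are its reflections in those boundaries, so they lie within $\delta$ of the interval.

The number of facilities is therefore at least $2+3(n-1)/2$ for odd $n$, and at least $4+3(n-2)/2$ for even $n$. Both equal $\lfloor3n/2\rfloor+1>M$, a contradiction. Hence $\lambda^*(M)\ge1=\Lambda/n$. ∎

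**Proof of Proposition 4.** Let $q=\lfloor M/5\rfloor+1$. Take a path with nodes at coordinates $p_i=3^i$ for $i=1,\dots,q$, and attach a leg of length 1 at each. Measuring from the tip of each leg, spread demand 1 uniformly on $[0,0.05]$ and demand 2 uniformly on $[0.30,0.35]$. Then $\Lambda=3q\le3(M+5)/5$, so it suffices to find a load of at least 1.

Suppose all loads are below 1. Regard a leg as excluding its node on the path. If a leg contains a facility, that facility is closer to all the leg's customers than any point off the leg. The lower-bound argument for Theorem 3 then shows that the leg contains at least five facilities. Since $5q>M$, some leg $i$ contains none.

Its demand of 3 is shared among the facilities closest to $p_i$. At most two of these lie on the path. The numbers $|p_j-p_i|$ for $j\ne i$ are distinct integers and the legs have length 1, so at most one lies on a leg. One of these at most three facilities has load at least 1, a contradiction. ∎

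**Proof of Corollary 2.** Let $K\ge1$ be the stated multiplier. Corollary 1(a) and its proof give a feasible placement with all loads at most $K\Lambda/M$. Arrivals at each facility are Poisson.

Multiplying the arrival and service rates of a queue by $K$ divides its waiting times by $K$. Hence $\mu(K\lambda)\le K\mu(\lambda)$, and the cost is at most
$$C_M+c_MK\mu(\Lambda/M)\le KZ^E(M).\qquad∎$$
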